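# A smoothness threshold for estimating the long-memory parameter with ARFIMA models of unknown order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fit ARFIMA models with data-driven orders to a Gaussian series whose short-memory part has Sobolev regularity $\beta$ but need not be rational. If $\beta>1+1/\sqrt2$, the estimator of the memory parameter $d$ selected by BIC converges at a polynomial rate. This threshold is sharp: below it, BIC does not consistently distinguish short from long memory. For $\beta\le 7/5$ and a generic short-memory part, every point of the parameter interval is a limit of the estimator along a subsequence. For every $\beta$ the worst-case rate is polynomially slower than under FEXP-priors. These negative results also hold for the exact posterior under uniform priors on the ARMA coefficients and Poisson or geometric priors on the orders.

## 1 Introduction

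Consider a centred stationary Gaussian series $X_t$ with spectral density
$$f_o(x)=|1-e^{ix}|^{-2d_o}M_o(x),\qquad M_o(x)=\exp\Big\{\sum_{j\ge0}\theta_j\cos jx\Big\},$$
where $|d_o|<1/2$. A common way to estimate $d_o$ is to fit ARFIMA$(p,d,q)$ models, and either select the orders by BIC or average over them with a prior. When the orders are fixed and wrong, the estimator converges to a pseudo-true value (Martin et al., 2020). It is natural to expect that letting the data choose the orders removes this bias.

For other families of models it does. Fractional autoregressions of growing order estimate $d_o$ consistently (Bhansali et al., 2006), and FEXP estimators adapt to the smoothness of $M_o$ (Iouditsky et al., 2001). The closest work to ours is that of Kruijer and Rousseau (2012). For regularity $\beta>1$ they show that FEXP-priors with a random order give the rate $n^{-(2\beta-1)/(4\beta+2)}$, up to logarithms. For $\beta>5/2$ they show that this rate cannot be improved, although the minimax rate is $n^{-(2\beta-1)/(4\beta)}$. Order selection by the likelihood thus costs a power of $n$, but consistency is retained.

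For ARFIMA models, the theory of order selection that we know assumes a true finite order (Beran et al., 1998; Huang et al., 2022; Cai, 2026). In this paper we drop that assumption and find that consistency itself can fail.

### 1.1 Asymptotic framework

Let $H^\beta$, $\beta>1/2$, be the Hilbert space of sequences with $\sum\theta_j^2(1+j)^{2\beta}<\infty$. We identify $\theta$ with $\log M_o$. The candidate values of $d$ form a compact set $D\subset(-\frac12,\frac12)$ containing $d_o$.

Put $y=|1-e^{ix}|^2$, and let $\mathcal R$ be the set of real rational functions of $y$ that are finite and positive on $[0,4]$. The ARFIMA$(m,d,m)$ spectral densities are the functions $1/(y^dS)$ with $S\in\mathcal R$ and $\deg S\le m$. We impose no bound on the order, and no margin between the roots and the unit circle.

Let $I_j=(2\pi n)^{-1}|\sum_{t=1}^nX_te^{itx_j}|^2$, where $x_j=2\pi j/n$ and $1\le j\le J=\lfloor(n-1)/2\rfloor$. In terms of $u=1/f$, Whittle's log-likelihood is
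$$W(u)=\sum_{j=1}^J\{\log u(x_j)-u(x_j)I_j\}.$$
BIC charges $\frac12\log n$ for each of the $2m$ coefficients. The *BIC estimator* $(\hat d,\hat S)$ is any measurable choice that maximizes
$$W(y^dS)-\deg S\cdot\log n$$
over $D\times\mathcal R$ to within $\log n$. This tolerance allows an additional charge for $d\ne0$.

### 1.2 Summary of the results

Let $\beta_c=1+1/\sqrt2\approx1.707$. Theorem 2.1 gives a polynomial rate for $\hat d$ when $\beta>\beta_c$, for every $D$. Theorem 2.2 shows that $\beta_c$ cannot be lowered, and gives lower bounds when $D$ is an interval. Theorem 2.3 extends the negative results to the posterior.

The mechanism is as follows. A rational function of degree $m$ has about $2m$ parameters, but crosses a given level at most $m$ times. After multiplication by a fractional power of $y$ it can cross that level $2m$ times. A wrong value of $d$ therefore halves the order needed to fit certain small oscillations of $M_o$. The price is that the wrong singularity must be cancelled at the lowest frequencies.

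At frequency $n^{-t}$, both the saving and the price are proportional to $1-t$. Regularity $\beta$ permits detectable oscillations for $t<1/(2\beta)$. The two effects balance when
$$\int_0^{1/(2\beta)}(1-t)\,dt=\int_{1/(2\beta)}^1(1-t)\,dt,$$
that is, when $\beta=\beta_c$.

The proofs rest on the root-exponential approximability of powers by rational functions, which goes back to Newman (1964). See Stahl (2003) for sharp constants and Song (2026) for consequences in long-memory prediction.

### 1.3 Overview of the paper

Section 2 states the theorems. Section 3 collects the lemmas on rational functions and on the stochastic part of the criterion. Sections 4–6 prove the theorems, and Section 7 concludes. Most of the lemmas are proved in the appendices.

### 1.4 Notation

We write $L=\log n$, $\Lambda=L^2/\pi^2$, $\kappa=1/(2\beta)$ and $y_j=y(x_j)$. The *depth* $t$ of a frequency is defined by $y=n^{-2t}$. We put $\rho=\rho(t)=(1-t)/2$, so that $n^{-\rho}\asymp(nx)^{-1/2}$.

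Zeros and poles are counted on the Riemann sphere, with multiplicity. Each is labelled by a point $\zeta$ with $|\zeta|\le1$ and $y=2-\zeta-1/\zeta$. Negative $y$ correspond to $\zeta\in(0,1)$.

The number $\gamma>0$ is small and is fixed before $n\to\infty$. The constants $c,C,K$ do not depend on $\gamma$, but those implicit in $O(\cdot)$ may. All estimates are for large $n$.

## 2 Main results

### 2.1 Assumptions on the prior

Write $f=v\,y^{-d}|\vartheta(e^{ix})/\phi(e^{ix})|^2$. Here $\phi$ and $\vartheta$ are real monic polynomials of degrees $p$ and $q$, with all roots in the open unit disc. Under the prior $\Pi$, the components $d$, $v$, $\phi$ and $\vartheta$ are independent, and:

- $d\in D$, and $\Pi(|d-d'|\le u)\ge cu$ for all $d'\in D$ and $0<u<1$;
- $v$ has a positive continuous density and a finite moment of some positive order;
- $p$ and $q$ are Poisson or geometric;
- given the orders, the coefficients of $\phi$ and $\vartheta$ are uniformly distributed.

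The posterior $\Pi(\cdot\mid X)$ uses the exact Gaussian likelihood. Uniform priors of this kind, with bounded orders, are used by Koop et al. (1997). See Graves et al. (2014) for averaging over random orders.

### 2.2 Convergence rates and inconsistency

**Theorem 2.1.** *Let $\beta>\beta_c$ and $\eta>0$. Then, uniformly over $d_o\in D$ and bounded subsets of $H^\beta$,*
$$P\big(|\hat d-d_o|>n^{-(\beta-\beta_c)/(2\beta)+\eta}\big)\to0.$$

As in Freedman (1965), we describe the failures in terms of Baire category. A property holds for *generic* $\theta$ if it holds on a dense $G_\delta$ subset of $H^\beta$.

**Theorem 2.2.** *Fix $d_o\in D$. In each of the following cases, generic $\theta\in H^\beta$ satisfy*
$$\limsup_{n\to\infty}P_{d_o,\theta}(\hat d\in D_n)=1.$$

*(a) $\frac12<\beta<\beta_c$, the point $d_o$ is isolated in $D\neq\{d_o\}$, and $D_n=D\setminus\{d_o\}$.*

*(b) $\frac12<\beta\le\frac75$, the point $d_1\in D\setminus\{d_o\}$ is arbitrary, and $D_n=\{d:|d-d_1|<n^{-\gamma}\}$ with $\gamma$ small enough.*

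*(c) $\beta>1$, $D$ is a nondegenerate interval, $\eta>0$, and $D_n=\{d:|d-d_o|>n^{-(\beta-1)/(2\beta)-\eta}\}$.*

**Theorem 2.3.** *In each of the cases (a)–(c), generic $\theta\in H^\beta$ satisfy*
$$\limsup_{n\to\infty}E_{d_o,\theta}\,\Pi(d\in D_n\mid X)=1.$$

Taking $D=\{0\}\cup[d_-,d_+]$, with $0<d_-<d_+<\frac12$, gives the following.

**Corollary 2.1.** *The choice by BIC between ARMA models and ARFIMA models with $d\in[d_-,d_+]$ is consistent at every $(d_o,\theta)\in D\times H^\beta$ if $\beta>\beta_c$. This is false if $\beta<\beta_c$.*

Since $\beta_c>3/2$, there is a fixed, positive, continuously differentiable spectral density for which BIC finds long memory with probability tending to one along a subsequence. The same holds for the posterior.

When $D$ is an interval, apply (b) to a countable dense set of points $d_1$. For generic $\theta$, every point of $D$ is then a subsequential limit of $\hat d$, and of the posterior. Finally, $(\beta-1)/(2\beta)<(2\beta-1)/(4\beta+2)$. By (c), the worst-case rate of ARFIMA priors is therefore polynomially slower than the suboptimal rate of FEXP-priors with a random order.

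## 3 Decomposing the criterion

### 3.1 Preliminaries

We have $c/n\le EI_j\le Cn$, and $I_j$ is a sum of two squared Gaussian variables. With probability tending to one, therefore, $n^{-6}\le I_j\le n^3$ for all $j$. In the proofs about BIC we work on this event.

Write $R\doteq R'$ if $R/R'=1+O(n^{-30})$. Such a change in $u\le n^{25}$ alters $W(u)$ by $o(1)$.

*Clipping.* The map $R\mapsto(R+n^{-k})/(1+n^{-k}R)$ preserves the degree and produces values in $[n^{-k},n^k]$. Unless stated otherwise we clip with $k=60$. Values in $[n^{-25},n^{25}]$ are then unchanged up to $\doteq$.

Let $S$ be $\hat S$ clipped with $k=20$. Up to a constant, the $j$th term of $W$ is $\log\hat S-b_j\hat S$, with $n^{-7}\le b_j\le n^4$. Clipping lowers this term by $O(n^{-10})$ at most if $\hat S\le n^{10}$, and raises it otherwise. With $m=\deg S$ and $\hat W=W(y^{\hat d}S)$, we obtain
$$W(y^dR)\le\hat W+(\deg R-m+2)L\qquad(d\in D,\ R\in\mathcal R).\tag{3.1}$$
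Since $\hat W\le-\sum\log I_j$, the choice $R=n^{-4}$ shows that $m\le Cn$.

*Cutoffs.* The function $\chi_r(y)=1/\{1+(y/2r)^{\lceil300L\rceil}\}$ has degree $O(L)$. It is within $n^{-200}$ of $1$ on $[0,r]$, and of $0$ on $[4r,\infty)$.

A *sharp* cutoff at $r$ is $p(r-y)^2/\{p(r-y)^2+p(y-r)^2\}$, where $p(v)=\prod_{-2\le l\le5L}(v+2^{-l})^{\lceil200L\rceil}$. It has degree at most $CL^2$ and the same accuracy for $n^{-3}\le|y-r|\le4$.

Note that $y_{i+1}-y_i\ge n^{-2}$. To *glue* $R_1$ (for $j\le i$) to $R_2$ (for $j>i$) means to clip both and form $\chi R_1+(1-\chi)R_2$, with a sharp cutoff $\chi$ at $(y_i+y_{i+1})/2$.

### 3.2 Rational approximation

A function $u$ has $Z$ *alternations at level* $v$ if there are $Z$ successive intervals of depths, each of length at least $L^{-4}$, on which alternately $u\ge v$ and $u\le-v$.

**Lemma 3.1.** *Let $\sigma\le40$ be a fixed affine function on an interval of depths $U\subset[-1,2]$. Let $|\delta|=n^{-a}\le\operatorname{diam}D$, with $a=\infty$ allowed. There is $A=A[\delta,\sigma,U]\in\mathcal R$, with values in $[n^{-60},n^{60}]$, such that $A$ or $1/A$ has the form $c_0+\sum c_l/(y+\lambda_l)$ with $c_l,\lambda_l>0$. Moreover, with $e=y^\delta A-1$ and uniformly in $\delta$:*

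*(i) $\deg A\le\Lambda\{\int_U(\sigma-a)_+dt+C\gamma\}$.*

*(ii) For each fixed $k\ge0$, $|\partial_x^ke|\le L^Cx^{-k}n^{-\sigma}$ at depths in $U$.*

*(iii) In any interval $U'\subset U$, $e$ has at least $2\Lambda\{\int_{U'}(\sigma-a)_+dt-C\gamma\}$ alternations at level $L^{-C}n^{-\sigma}$.*

We abbreviate $A_\delta=A[\delta,40,[-1,2]]$. Thus $A_\delta\doteq y^{-\delta}$ at these depths, and $\deg A_\delta\le CL^2$.

Put $\underline x=n^{\gamma-1}$, and let $\mu$ be the measure $dx/x$ on $[\underline x/4,\pi]$. We call $R$ *close* to $T$ if $|R/T-1|\le n^{\gamma/4-\rho}$ outside a set of $\mu$-measure at most $n^{-\gamma/8}$.

A non-real pole $\zeta$ is *narrow* if $|1-\zeta|\ge\underline x$ and $1-|\zeta|\le L^{-40}|1-\zeta|$. Let $\nu(R)$ be the number of narrow poles of $R$. Such poles can fit single periodogram ordinates. The next lemma shows that they do not help to produce alternations.

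**Lemma 3.2.** *Let $R,R',T\in\mathcal R$ have degree at most $L^6$, with $R$ close to $T$. Assume that $R'\le n^C$ and $T\asymp y^\alpha$ on $[\underline x/4,\pi]$, where $|\alpha|\le1$. Assume also that all but $O(L)$ poles of $R'$ and $T$ lie at negative $y$. Suppose $R'/T-1$ has $Z$ alternations at level $n^{\gamma-\rho}$, at depths in $[0,1-\gamma]$. Then:*

*(a) $\deg R\ge Z-\deg R'+\nu(R)-O(L)$.*

*(b) If the alternations lie in $x\le r$, where $n^{-1/2}\le r\le1$, the numbers of zeros and of poles of $R$ with $|1-\zeta|\le L^7r$ are both at least $Z-\deg R'-O(L)$.*

We also need the fact that degrees nearly add over separated frequency bands.

**Lemma 3.3.** *Let $S\in\mathcal R$ have degree $m\le Cn$ and values in $[n^{-20},n^{20}]$, and let $0<r_1<r_2\le4$. There are $R_1,R_2\in\mathcal R$ with $|R_1/S-1|<n^{-30}$ on $[0,r_1]$ and $|R_2/S-1|<n^{-30}$ on $[r_2,4]$, such that*
$$\deg R_1+\deg R_2\le m+\begin{cases}CL&\text{if }r_2\ge16r_1,\\ CL^2&\text{if }r_2-r_1\ge n^{-2}.\end{cases}$$

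### 3.3 The stochastic term

A *reference* is a deterministic positive function $\tilde f$ with $\sum_j\log^2(\tilde f/f_o)(x_j)\le1$. Given a reference, put $E_j=I_j/\tilde f(x_j)$ and $g_j=g(y_j)$, and define
$$G(g)=W(g/\tilde f)-W(1/\tilde f)=\sum_j\{\log g_j-(g_j-1)E_j\},\qquad \mathcal H(g)=\sum_j\log\frac{(1+g_j)^2}{4g_j}.$$

**Lemma 3.4.** *Fix $K\ge1$. With probability tending to one, uniformly over $d_o$, bounded subsets of $H^\beta$ and references, every $g\in\mathcal R$ of degree at most $KL^2$ satisfies*
$$G(g)\le CKL^3-\mathcal H(g),\tag{3.2}$$
$$G(g)\le\tfrac12\nu(g)L+\gamma KL^3.\tag{3.3}$$

For such $g$ and $0<b\le1$, the set $\{x:|g-1|>b\}$ consists of $O(L^2)$ intervals and contains at most $C\mathcal H(g)/b^2$ Fourier frequencies. Hence
$$\mathcal H(g)\le L^4\quad\Longrightarrow\quad\operatorname{Leb}\{x:|g-1|>b\}\le L^5/(nb^2).\tag{3.4}$$
Applying this on dyadic intervals shows that $R$ is close to $T$ whenever $\deg(R/T)\le KL^2$ and $\mathcal H(R/T)\le L^4$.

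### 3.4 The order used at low frequencies

Let $N(r)$ be the least degree of an $R\in\mathcal R$ with $|R(y_j)/S(y_j)-1|<n^{-30}$ for all $y_j\le r$. Multiplication by $\{(y-y_j)^2+b\epsilon\}/\{(y-y_j)^2+\epsilon\}$, with $\epsilon$ small, adjusts the value at a single frequency. So $N$ increases by at most $2$ at each $y_j$.

**Lemma 3.5.** *Suppose a reference equals $1/(y^{d_*}S_*)$ at all $y_j\le r$. Here $d_*\in D$, and $S_*\in\mathcal R$ has degree at most $L^2$ and satisfies $n^{-3}\le S_*(y_j)\le n^3$. Then $N(r)\le KL^2$ with probability tending to one, for a constant $K$.*

*Proof.* Otherwise there is an $i$ with $y_{i+1}\le r$ and $|N(y_i)-KL^2|\le2$. Let $R_1$ attain $N(y_i)$. Lemma 3.3 gives $R_2\doteq S$ on $[y_{i+1},4]$, of degree at most $m-(K-C)L^2$. Here and below $C$ is independent of $K$.

Let $A=A_{d_*-\hat d}$. Define $R$ by gluing $S_*$ (for $j\le i$) to $AR_2$, and $g$ by gluing $AR_1/S_*$ (for $j\le i$) to $1$. Then $W(y^{d_*}R)=\hat W-G(g)+o(1)$, so (3.1) gives $G(g)\ge(K-C)L^3$.

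On the other hand $\deg g\le(K+C)L^2$. By (3.3) with $\gamma=1/10$, we have $G(g)\le0.6(K+C)L^3$. This is a contradiction for large $K$. ∎

## 4 Proof of Theorem 2.1

Put $\delta=\hat d-d_o$, $|\delta|=n^{-a}$ and $b=\frac12-a$. We assume that $b\ge\beta_c\kappa+\eta$ and derive a contradiction on the events of Section 3.

**The reference.** The even function $\log M_o$ is Hölder of every order $\alpha<\beta-\frac12$. So there is a polynomial $P$ of bounded degree with $|\log M_o-P(y)|\le Cx^\alpha$. In $e^{-P(0)}e^{P(0)-P(y)}$, truncate the series of the second factor at a sufficiently large even order. This gives $S_o\in\mathcal R$ of bounded degree, with $S_o\asymp1$ and $|M_oS_o-1|\le Cx^\alpha$.

Let $\tilde f=1/(y^{d_o}S_o)$ at depths $t\ge\kappa+\gamma$, and $\tilde f=f_o$ elsewhere. For $\alpha$ near $\beta-\frac12$ this is a reference, because $n^{1-(\kappa+\gamma)(2\alpha+1)}\to0$.

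**Splitting the fitted model.** By Lemma 3.5 and the pigeonhole principle, there is an $r$ with
$$[r,64r]\subset[n^{-2\kappa-4\gamma},n^{-2\kappa-2\gamma}],\qquad N(64r)-N(r)=O(L).$$
Let $R_1$ attain $N:=N(64r)$. Lemma 3.3 gives $R_2\doteq S$ on $[16r,4]$ with $\deg R_2\le m-N+O(L)$. Clip both, and put $\chi=\chi_{16r}$.

Let $A=A_{-\delta}$ and $A'=A[-\delta,\rho+\gamma,[-\gamma,\kappa+2\gamma]]$. Both approximate $y^\delta$, and
$$m':=\deg A'\le\Lambda\{b^2-(b-\kappa/2)^2+C\gamma\},\qquad\sum_{y_j\ge r}(A'/A-1)^2(y_j)\le L^Cn^{-2\gamma}.\tag{4.1}$$
For $|\lambda|\le n^{\gamma/2}$ define
$$g=1-\chi+\chi AR_1/S_o,\qquad V_\lambda=\chi S_o+(1-\chi)S\{A+\lambda(A'-A)\},\qquad w(\lambda)=W(y^{d_o}V_\lambda).$$
We have $V_\lambda\in\mathcal R$, since its second term is positive for $y\ge r$ and is $O(n^{-100})$ for $y<r$.

Each term of $W$ is concave in $u$. Apply this to the two mixtures of $y^{d_o}S_o$ and $y^{\hat d}S$ with weights $(\chi,1-\chi)$ and $(1-\chi,\chi)$, and add the inequalities. This gives
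$$w(0)\ge\hat W-G(g)-o(1).\tag{4.2}$$
In particular $w(0)\ge\hat W-CL^3$ by (3.2), while $w(\lambda)\le\hat W+CL^3$ by (3.1). Also $|w''|\le L^Cn^{-2\gamma}$ by (4.1). Taylor's formula at $\lambda=\pm n^{\gamma/2}$ shows that $w'(0)=o(1)$. Hence $w(1)=w(0)+o(1)$.

Now $V_1\doteq\chi S_o+(1-\chi)R_2A'$, and the right side has degree at most $m-N+m'+O(L)$. By (3.1) and (4.2),
$$G(g)\ge(N-m')L-O(L^2).$$
Lemma 3.4 then yields
$$\mathcal H(g)\le CL^3,\qquad N-m'\le\tfrac12\nu(g)+C\gamma L^2.\tag{4.3}$$

**Counting.** Put $R=\chi R_1/S_o+(1-\chi)/A'$ and $T=1/A$. By (4.1), the logarithms of $R/T$ and $g$ differ by $o(1)$ in $\ell^2$ over the Fourier frequencies. So $\mathcal H(R/T)\le CL^3$, and $R$ is close to $T$. The identity $g=1-\chi+A\{R-(1-\chi)/A'\}$ gives $\nu(g)\le\nu(R)+O(L)$.

Apply Lemma 3.2(a) with $R'=A[\delta,\rho-2\gamma,[0,1]]$. Since $\int_0^1(\rho-a)_+dt=b^2$, Lemma 3.1 gives $Z\ge2\Lambda(b^2-C\gamma)$ and $\deg R'\le\Lambda(b^2+C\gamma)$. Therefore
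$$N+m'\ge\Lambda(b^2-C\gamma)+\nu(g).$$
Subtracting the second inequality in (4.3) gives $2m'\ge\Lambda(b^2-C\gamma)$. By (4.1), this implies $2(b-\kappa/2)^2\le b^2+C\gamma$. But
$$\sqrt2\,(b-\kappa/2)-b=(\sqrt2-1)(b-\beta_c\kappa)\ge(\sqrt2-1)\eta,$$
which is a contradiction for small $\gamma$. ∎

## 5 Proof of Theorem 2.2

The functions $-\log S_o$ with $S_o\in\mathcal R$ are dense in $H^\beta$. For each fixed $S_o$ we construct $\theta_n\to-\log S_o$ such that $P_{d_o,\theta_n}(\hat d\in D_n)\to1$.

This suffices. For fixed $n$ the law of the sample is continuous in $\theta$ in total variation. The sets
$$\bigcup_{n\ge k}\{\theta:P_{d_o,\theta}(\hat d\in D_n)>1-1/k\}$$
are then open and dense, and Baire's theorem applies.

**Parameters.** We choose $d_1\in D$ and depths $0\le t_0<t_1<\kappa$. Write $\delta=d_1-d_o$ and $|\delta|=n^{-a_1}$.

- In case (a), fix any $d_1\ne d_o$. Take $t_0=0$ and $1-1/\sqrt2<t_1<\kappa$.
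- In case (b) it is enough to construct $\theta_n$ for $\beta=7/5$, so that $\kappa=5/14$. Take $t_0=1/8$ and $t_1=0.356$.
- In case (c), take $t_0=0$ and $\max(\kappa-\eta/2,\kappa/2)<b<t_1<\kappa$. Let $d_1$ depend on $n$, with $a_1=\frac12-b$.

**The true density.** Let
$$\begin{aligned}A^0&=A[\delta,(\beta-\tfrac12)t+\gamma,[-\gamma,t_0+\gamma]],\\ A^1&=A[\delta,\rho-3\gamma,[t_0-\gamma,t_1+\gamma]],\\ A^2&=A[\delta,\rho+\gamma,[t_1-\gamma,1+\gamma]].\end{aligned}$$
We write $e^i$ for the error of $A^i$ in Lemma 3.1. Let $\chi^i$ be the cutoff $\chi_r$ with $r=n^{-2t_i}$, except that $\chi^0=1$ if $t_0=0$. Put
$$S_1=(1-\chi^0)A^0+\chi^0\{(1-\chi^1)A^1+\chi^1A^2\},\qquad e=y^\delta S_1-1.$$
Outside its own interval of depths, each $A^i$ has a weight smaller than any power of $n$. By Lemma 3.1(i),
$$m_*:=\deg(S_oS_1)\le\Lambda\Big\{\int_0^{t_0}(\beta-\tfrac12)t\,dt+\int_{t_0}^1(\rho-a_1)_+dt+C\gamma\Big\}.$$
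In the sector $|\arg y|\le c/L$, every factor in the definition of $S_1$ has a small argument. So $S_1$ has no zeros or poles there. In particular $1/S_1$ has no narrow poles.

Let $\omega$ be a smooth function of $n^{2t_1+2\gamma}y$, increasing from $0$ on $[0,\frac12]$ to $1$ on $[1,\infty)$. Define
$$f_n=\frac1{y^{d_o}S_o(1+\omega e)},\qquad\tilde f=\frac1{y^{d_1}S_oS_1}=\frac1{y^{d_o}S_o(1+e)}.$$
Since $t_1<\kappa$, for small $\gamma$ we have $\rho-3\gamma\ge(\beta-\frac12)t+\gamma$ whenever $t\le t_1+2\gamma$. Lemma 3.1(ii) gives
$$|\partial_x^k(\omega e)|\le L^Cn^{-\gamma}x^{\beta-1/2-k}.$$
Split $\omega e$ smoothly into $O(L)$ dyadic pieces. By interpolation between integer orders, each piece has $H^\beta$ norm at most $L^Cn^{-\gamma}$. As $H^\beta$ is a Banach algebra, $f_n$ has parameters $(d_o,\theta_n)$ with $\theta_n\to-\log S_o$. Moreover,
$$|\tilde f/f_n-1|\le L^Cn^{-\gamma-\rho}\qquad(t\le1+\gamma),\tag{5.1}$$
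so $\tilde f$ is a reference for $f_n$.

**The order needed by other values of $d$.** Let $d\in D\setminus D_n$ and $|d-d_o|=n^{-a}$. Put $T=S_oS_1A_{d-d_1}$, so that $y^dT\doteq1/\tilde f$. Let
$$A^3=A[d-d_1,\rho-2\gamma,[0,t_0]],\qquad A^4=A[d-d_o,\rho-2\gamma,[t_0,1]],$$
$$R'=S_o\{(1-\chi^0)A^0A^3+\chi^0A^4\}.$$
Up to $\doteq$, the ratio $R'/T$ is as follows.

| depths | $R'/T$ | alternations inherited from |
|---|---|---|
| $[0,t_0-\gamma]$ | $1+e^3$ | $e^3$ |
| $[t_0+\gamma,t_1-\gamma]$ | $(1+e^4)/(1+e^1)$ | $e^1$ |
| $[t_1+\gamma,1-\gamma]$ | $(1+e^4)/(1+e^2)$ | $e^4$ |

The first row occurs only in case (b), where $|d-d_1|\ge n^{-\gamma}$. By Lemma 3.1, $R'/T-1$ has $Z$ alternations at level $n^{\gamma-\rho}$, where
$$\frac Z{2\Lambda}\ge\int_0^{t_0}\rho+\int_{t_0}^{t_1}(\rho-a_1)_++\int_{t_1}^1(\rho-a)_+-C\gamma,$$
$$\frac{\deg R'}\Lambda\le\int_0^{t_0}\{\rho+(\beta-\tfrac12)t\}+\int_{t_0}^1(\rho-a)_++C\gamma.$$
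Hence $Z-\deg R'-m_*\ge\Lambda(\mathcal X-C\gamma)$, with
$$\mathcal X=\int_0^{t_0}\{\rho-(2\beta-1)t\}\,dt+\Big(\int_{t_0}^{t_1}-\int_{t_1}^1\Big)\{(\rho-a_1)_+-(\rho-a)_+\}\,dt.$$

In case (a), $a=\infty$ and $a_1\to0$. So $\mathcal X\to\frac14-\frac12(1-t_1)^2>0$.

In case (b), $a_1\to0$ and $\rho(t_1)=0.322$. With $\bar a=\min(a,0.322)$,
$$\mathcal X\ge\tfrac1{16}-\tfrac{1.15}{64}+0.231\bar a-(0.644\bar a-\bar a^2)-o(1)>0.001.$$

In case (c), the last integrand is $\min\{(b-t/2)_+,a-a_1\}$, with $a-a_1\ge\eta/2$. It is nonincreasing and vanishes for $t\ge2b$. So $\mathcal X\ge2(t_1-b)\min(b-t_1/2,\eta/2)>0$.

In all cases there is $c_0>0$, independent of $d$ and of small $\gamma$, such that
$$Z-\deg R'\ge m_*+c_0L^2.\tag{5.2}$$

**Conclusion.** Work under $f_n$, on the events of Section 3. Lemma 3.5 with $r=4$, together with (3.1), gives $m\le CL^2$.

Suppose that $\hat d\notin D_n$. Take $d=\hat d$ and $g=S/T$. Comparison with $\tilde f$ in (3.1) gives $G(g)\ge(m-m_*-3)L$. By (3.2), $\mathcal H(g)\le CL^3$, so $S$ is close to $T$. By (3.3) and $\nu(g)\le\nu(S)+O(1)$,
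$$m-m_*\le\tfrac12\nu(S)+C\gamma L^2.$$
But Lemma 3.2(a) and (5.2) give $m-m_*\ge\nu(S)+c_0L^2-O(L)$. For small $\gamma$ this is a contradiction. ∎

## 6 Proof of Theorem 2.3

By the same Baire argument, it suffices to construct $\theta_n\to-\log S_o$ with $E_{d_o,\theta_n}\Pi(d\notin D_n\mid X)\to0$. We modify the construction of Section 5 so as to force many roots near one depth. The uniform prior then charges nearly the same amount for each further root.

In this section $S=|\phi/\vartheta|^2/v$ refers to a draw from the prior. We use the following facts (Jones, 1987). The map from the partial autocorrelations $\alpha_1,\dots,\alpha_p\in(-1,1)$ to the coefficients of $\phi$ has Jacobian
$$\prod_j(1+\alpha_j)^{\lfloor(j-1)/2\rfloor}(1-\alpha_j)^{\lfloor j/2\rfloor}.$$
Thus the $\alpha_j$ are independent, with densities at most $C\sqrt j\,e^{-cj\alpha^2}$. The volumes $\mathcal V_p$ of the coefficient regions satisfy $\mathcal V_p/\mathcal V_{p-1}\asymp p^{-1/2}$. The Levinson recursion gives $\prod(1-|\alpha_j|)\le|\phi|\le\prod(1+|\alpha_j|)$ on the circle.

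**The true density.** Let $r=n^{-\gamma}$ and $k_0=\lceil L^{2.2}\rceil$. With $\mathsf T_k$ the Chebyshev polynomial, put
$$Y=1+n^{5\gamma-1/2}\frac{r^2y}{(r^2+y)^2}\,\mathsf T_{k_0}\Big(\frac{r^2-y}{r^2+y}\Big).$$
We have $|\partial_x^k(Y-1)|\le L^Cn^{5\gamma-1/2}r^{-k}$, so $Y\to1$ in $H^\beta$ for small $\gamma$. Replace $S_o$ by $S_oY$ in $f_n$, $\tilde f$ and $T$, but not in $R'$ or $m_*$.

At depths $t\ge3\gamma$ we have $|Y-1|\le n^{-\rho}$. All but $C\gamma L^2$ of the earlier alternations lie there, and they survive. Near the points $y=r^2\tan^2(\pi l/2k_0)$, $0<l<k_0$, the function $Y-1$ has $k_0-1$ alternations at level $L^{-C}n^{5\gamma-1/2}$. These dominate the earlier $R'/T-1$, which is at most $L^Cn^{3.5\gamma-1/2}$ there.

Put $k_1=k_0+2+m_*$ and $k_2=k_1+c_0L^2/2$. By (5.2) and Lemma 3.2(b):

> (6.1) If $d\notin D_n$, $p,q\le L^6$ and $S$ is close to $T$, then $\phi$ and $\vartheta$ each have at least $k_2$ roots with $|1-\zeta|\le L^{10}r$.

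**Prior mass near the truth.** Let $\varepsilon=n^{-2-2\gamma}$. Write
$$S_o(y)Y(y)S_1(y+\varepsilon)=|\phi_1/\vartheta_1|^2/v_1,$$
with $\phi_1$ and $\vartheta_1$ monic of degree $k_1$. Integrating logarithms over the circle shows that $v_1\asymp1$.

For $y'\in[0,4]$, the function $Y$ has no zero or pole within $c(y'+r^2)/k_0^2$ of $y'$, since the Chebyshev factor is bounded there. Likewise $S_1(\cdot+\varepsilon)$ has none within $c(y'+\varepsilon)/L$. Consequently the roots coming from $Y$ satisfy $|e^{ix}-\zeta|\ge L^{-C}(|x|+r)$, and the others satisfy $|e^{ix}-\zeta|\ge L^{-C}(|x|+n^{-2})$. For $|z|=1$ and $1\le i\le k_1$, this gives
$$|z-1|^{k_1-i}/|\phi_1(z)|\le b_i:=L^{Ck_1}r^{-i}n^{2(i-k_0)_+}.$$

Consider the polynomials $\phi=\phi_1+\sum_ic_i(z-1)^{k_1-i}$ with $|c_i|\le n^{-3}/b_i$. They satisfy $|\phi/\phi_1-1|\le n^{-2}$ on the circle, so their roots lie in the disc by Rouché's theorem. They fill a volume $\prod_i(2n^{-3}/b_i)=\exp\{-\gamma Lk_1^2/2-O(L^5)\}$.

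Define $\mathcal N$ by this condition on $\phi$, the analogous condition on $\vartheta$, and $|d-d_1|,|v-v_1|\le n^{-2}$. Then
$$\Pi(\mathcal N)\ge\exp\{-\gamma Lk_1^2-O(L^5)\}.\tag{6.2}$$

Let $\Gamma(f)$ be the covariance matrix of the sample, and put $[u]=\Gamma(f_n)^{-1/2}\Gamma(f_nu)\Gamma(f_n)^{-1/2}$. This is a compression of multiplication by $u$. Hence $\|[u]\|_{HS}^2\le\operatorname{tr}[u^2]$ and $\|[u]\|_{HS}\le\operatorname{tr}[|u|]$.

Since $f_n\asymp|x|^{-2d_o}$, the Christoffel function estimate for doubling weights (Mastroianni and Totik, 2000) gives, for trigonometric polynomials $P$ of degree at most $n$,
$$|P(x)|^2\le Cn(|x|+1/n)^{2d_o}\int|P|^2f_n.\tag{6.3}$$
It follows that $\operatorname{tr}[u]\le Cn\int uf_n(|x|+1/n)^{2d_o}dx$ for $u\ge0$.

Take $f\in\mathcal N$ and $u=f/f_n-1$, and let $x'=n^{-1-\gamma/2}$. From (5.1) and $|y\,\partial_y\log S_1|\le CL$ we get
$$|u|\le L^Cn^{-\gamma/2}(1+n|x|)^{-1/2}\qquad(|x|\ge x').$$
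For $|x|<x'$ we have $f\asymp y^{-d}(y+\varepsilon)^\delta$, so $\int_{|x|<x'}(f+f_n)\le C(x')^{1-2d_o}$. Using the first Hilbert–Schmidt bound on $|x|\ge x'$ and the second on $|x|<x'$ gives $\|[u]\|_{HS}\to0$.

Thus $P_f-P_{f_n}\to0$ in total variation, uniformly on $\mathcal N$. With probability tending to one, the likelihood ratio integrated against $\Pi$ is therefore at least $\Pi(\mathcal N)/2$.

**Tests.** Outside an event of prior probability $e^{-cL^{5.6}}$, we have $p,q\le L^{5.6}$, $v\le e^{L^7}$, and $1-|\alpha_j|\ge e^{-L^6}$ for the partial autocorrelations of both polynomials. Then $\int f\le e^{L^{12}}$. We restrict attention to such $f$.

Partition $[\underline x/4,\pi]$ into intervals $U$ of length $|U|\asymp n^{-\gamma/4}x$, and let $b_U=\frac14\min_Un^{\gamma/4-\rho}$. Take the normalized Dirichlet kernel of degree $\lceil C/|U|\rceil$, raise it to the power $2\lceil L^{13}\rceil$, and add its translates to the midpoints of $U$ and $-U$. Disjoint time shifts of the resulting coefficient sequence span a subspace of $\mathbb R^n$ of dimension at least $n|U|/L^{14}$. Its unit vectors have Fourier transforms at most $e^{-L^{13}}$ outside $\pm U$. By (6.3), their variances under $f_n$ are at least $n^{-C}$.

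Suppose $|S/T-1|>n^{\gamma/4-\rho}$ throughout $U$. By (5.1), either $f/f_n\ge1+2b_U$ on $U$ or $f/f_n\le1-2b_U$ on $U$. On the subspace we then have $\Gamma(f)\ge(1+b_U)\Gamma(f_n)$ or $\Gamma(f)\le(1-b_U)\Gamma(f_n)$. A two-sided chi-square test on the projected data has both errors at most
$$2\exp(-cb_U^2n|U|/L^{14})\le\exp(-n^{\gamma/5}).$$
We combine these tests, of which there are at most $n$.

If no such $U$ exists, the set $\{|S/T-1|>n^{\gamma/4-\rho}\}$ has $O(L^6)$ components, none containing an interval of the partition. Then $S$ is close to $T$, and (6.1) applies.

**Prior mass of the remaining competitors.** Suppose that $\phi$ has degree $p\le L^{5.6}$ and exactly $l\ge k_2$ roots within $r'=L^{10}r$ of $1$. Factor $\phi=\phi'\phi''$, where $\phi'$ has these roots.

Expanding in powers of $z-1$ shows that the possible $\phi'$ fill a volume at most $2^{l^2+l}(r')^{l(l+1)/2}$. The Jacobian of multiplication is the resultant, which is at most $\max_{|z|=1}|\phi''|^l$. Also $Ee^{l|\alpha_j|}\le C\exp(Cl^2/j)$, and, by concentration of $|\alpha_j|$ about its mean, $Ee^{l|\alpha_j|}\le\exp(Cl/\sqrt j+Cl^2/j)$. Given $p$, the probability of this event is therefore at most
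$$\frac{\mathcal V_{p-l}}{\mathcal V_p}\,2^{l^2+l}(r')^{l^2/2}\exp(Cl\sqrt p+Cl^2\log p)\le\exp\{-l^2(\gamma L/2-CL^{0.6})\}.$$
Sum over $l$ and treat $\vartheta$ in the same way. The conclusion of (6.1) then has prior probability at most $\exp\{-\gamma Lk_2^2+O(L^5)\}$ on our set of $f$.

Fubini's theorem, used as in Ghosal et al. (2000), now gives
$$E\,\Pi(d\notin D_n\mid X)\le o(1)+\frac2{\Pi(\mathcal N)}\Big(e^{-cL^{5.6}}+e^{-n^{\gamma/5}}+e^{-\gamma Lk_2^2+O(L^5)}\Big).$$
Here $Lk_1^2=O(L^{5.4})$ and $L(k_2^2-k_1^2)\ge c_0L^{5.2}$. By (6.2) the right side tends to zero. ∎

## 7 Conclusion

ARFIMA modelling with BIC is a consistent semi-parametric method for $d$ when the short-memory part has regularity above $1+1/\sqrt2$. Below this value both BIC and the posterior can mistake short memory for long memory. These are asymptotic statements: the orders involved grow only like powers of $\log n$, and we make no claim about small samples.

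The threshold is sharp over general sets $D$, and in particular for the choice between short and long memory. When $D$ is an interval, we have only located it between $7/5$ and $1+1/\sqrt2$, and the exponents in Theorems 2.1 and 2.2(c) do not match. The results on BIC concern Whittle's likelihood with a common order for the two polynomials. Whether the posterior is consistent for large $\beta$ remains open.

## Appendix A. Proof of Lemma 3.1

For $\delta=0$ take $A=1$, and for $\delta<0$ take reciprocals. For $\delta>0$ we use a multipoint Padé approximant (Gonchar and López Lagomasino, 1978) to
$$y^{-\delta}=\int_0^\infty\frac{d\xi(\lambda)}{y+\lambda},\qquad d\xi=\frac{\sin\pi\delta}\pi\lambda^{-\delta}d\lambda.$$

**Nodes.** Let $h=\max(\sigma-a,\gamma)$ on the $\gamma$-neighbourhood of $U$. Fill this neighbourhood with depths $\tau_1<\dots<\tau_{2k+1}$ satisfying $2\Lambda\int_{\tau_i}^{\tau_{i+1}}h=1$. Put $s_i=n^{-\tau_i}$ and
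$$p(s)=\prod_i(s_i+s),\qquad B(s)=p(-s)/p(s),\qquad w(s^2)=p(s)p(-s).$$
Then $-\log|B(n^{-t})|=\sum_i\log\coth(L|t-\tau_i|/2)$.

The kernel $\log\coth(|u|/2)$ has integral $\pi^2/2$, decays exponentially, and is monotone on each half-line. Comparing the sum with an integral, for $t$ within $\gamma/2$ of $U$, gives $|B(n^{-t})|\le L^Cn^{-h(t)}$. On the middle half of each gap between nodes it also gives $|B(n^{-t})|\ge L^{-C}n^{-h(t)}$.

**The approximant.** Let $Q$ have degree $k$, with $Q(-\lambda)$ orthogonal to polynomials of lower degree in $L^2(d\xi/w(-\lambda))$. Its zeros are simple and negative. For $y>0$ put
$$\langle q_1,q_2\rangle_y=\int\frac{q_1(-\lambda)q_2(-\lambda)}{w(-\lambda)(y+\lambda)}\,d\xi(\lambda).$$
Orthogonality gives $\langle q,Q\rangle_y=q(y)\langle1,Q\rangle_y$ for $\deg q\le k$. Define $A$ by the first equality in
$$y^{-\delta}-A(y)=\frac{w(y)\langle1,Q\rangle_y}{Q(y)}=w(y)\min_{\deg q\le k}\frac{\langle q,q\rangle_y}{q(y)^2}.\tag{A.1}$$
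The second equality follows from the Cauchy–Schwarz inequality. Then
$$Q(y)A(y)=\int\frac{Q(y)w(-\lambda)-w(y)Q(-\lambda)}{(y+\lambda)w(-\lambda)}\,d\xi(\lambda)$$
is a polynomial. It has degree at most $k$, because $\langle1,Q\rangle_y=\langle Q,Q\rangle_y/Q(y)=O(y^{-k-1})$.

The residue of $A$ at a zero $-\lambda_l$ of $Q$ is $w(-\lambda_l)$ times a Gauss quadrature weight, so it is positive. Since $w(y)<0$ for large $y$, (A.1) gives $A(\infty)\ge0$.

**The error.** Put $y=s^2$, $\lambda=u^2$ and $F(s)=q(s^2)/p(s)$. Then (A.1) becomes
$$e(s^2)=-\sin(\pi\delta)B(s)\min_q\frac1{F(s)^2}\int_0^\infty|F(iu)|^2\Big(\frac us\Big)^{1-2\delta}\frac{2s\,du}{\pi(s^2+u^2)}.$$
The last factor is a probability measure under which $\log(u/s)$ has mean zero. Jensen's inequality and the subharmonicity of $\log|F|$ in the right half-plane show that the minimum is at least $1$.

The choice $F=1+B$ is admissible and satisfies $|F(iu)|\le\min(2,n^C/u)$. It shows that the minimum is at most $CL$. Thus $e$ has the sign of $-B$, and
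$$c\delta|B|\le|e|\le C\delta L|B|.$$

Now clip $A$. The result is positive on $[0,\infty]$ and maps the upper half-plane into the lower one, so it has the stated form. Clipping changes $e$ by $O(n^{-50})$ at the relevant depths. This proves (i), (iii), and (ii) without derivatives.

By the form of $A$, the function $e$ is analytic and bounded on $|y-y'|\le y'/2$, for $y'$ at any depth in $U$. On $|y-y'|\le y'/4$ it is within $n^{-50}$ of a Taylor polynomial of degree $O(L)$. Markov's inequality for this polynomial on the real diameter, and Cauchy's estimate for the remainder, give (ii). ∎

## Appendix B. Proof of Lemma 3.2

We call a set *small* if its $\mu$-measure is at most $L^Cn^{-\gamma/8}$.

Summing over the powers of two $b\in[n^{-2},1]$, put
$$\Phi=n^{(\gamma-1)/2}\sum_bb^{\alpha-1/4}\frac{b^2y^2}{(b+y)^4}.$$
This function has degree $O(L)$, and $\Phi\asymp n^{\gamma/2-\rho}T$ on $[\underline x/4,\pi]$. By Fubini's theorem there is $\tau\in[0,1]$ such that $F_*=T-R'+\tau\Phi$ satisfies $|F_*|\ge n^{-\gamma/8}\Phi$ outside a small set.

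Put $F=R-R'+\tau\Phi$. Outside a small set,
$$F/F_*=1+O(n^{-\gamma/8}),\qquad\big|\log|F|\big|+|\log R|\le CL.\tag{B.1}$$
Both $F_*$ and $F$ have at least $Z-1$ zeros between the alternations.

The functions $\log|e^{ix}-\zeta|$ have uniformly bounded mean square oscillation on all arcs. Also, (B.1) holds on at least half of $[0,\underline x]$ and of each dyadic interval above $\underline x/4$. Hence $\log|F/F_*|$, $\log|F|$ and $\log R$ have root mean square $O(L^6)$ on each of these intervals. By the Cauchy–Schwarz inequality, the $\mu$-integrals of their absolute values over a small set are $O(n^{-\gamma/20})$.

Let $\varphi$ be a smooth even function on the circle. Use the same letter for its harmonic extension, and let $\partial\varphi$ be its radial derivative on the circle. Expanding $\log|1-\zeta e^{\pm ix}|$ in a Fourier series gives, for every nonzero rational function $V$ of $y$,
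$$\sum_{\text{zeros of }V}\varphi(\zeta)-\sum_{\text{poles of }V}\varphi(\zeta)=-\frac1{2\pi}\int_{-\pi}^\pi\log|V|\,\partial\varphi\,dx.\tag{B.2}$$

**(a)** Let $\xi_i\ge\underline x/2$ run over the frequencies of the $Z-1$ zeros of $F_*$ and the positive arguments of the narrow poles of $R$. There are $O(L^6)$ of them. Choose $0\le\varphi\le1$ equal to $1$ within $L^{-20}\xi_i$ of each $\pm\xi_i$, supported within twice these distances, and with $|\varphi^{(k)}(x)|\le L^C|x|^{-k}$ for $k\le2$. Then $\int\varphi\,dx/|x|=O(L^{-14})$.

The Poisson formula gives $\varphi(\zeta)\ge1-O(L^{-20})$ at the narrow poles of $R$, and $\varphi(\zeta)=O(L^{-14})$ for $\zeta\in[0,1]$. It also gives $|\partial\varphi|\le L^C/|x|$, and $|\partial\varphi|=O(L^{-14}/\underline x)$ for $|x|\le\underline x/4$.

For $V=F/F_*$, the right side of (B.2) is therefore $o(1)$. Consequently
$$\deg F\ge\sum_{\text{zeros of }F}\varphi=\sum_{\text{poles of }F}\varphi+\sum_{\text{zeros of }F_*}\varphi-\sum_{\text{poles of }F_*}\varphi+o(1)\ge\nu(R)+Z-O(L).$$
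Here we used that all but $O(L)$ narrow poles of $R$ remain poles of $F$. Since $\deg F\le\deg R+\deg R'+O(L)$, part (a) follows.

**(b)** Let $\varphi$ be a rescaled bump equal to $1$ on $|x|\le r$ and supported in $|x|\le2r$. Then $|\partial\varphi|\le Cr/(r^2+x^2)$. For $V=F$ and for $V=R$, the right side of (B.2) is $O(L)$.

The first choice shows that the sum of $\varphi$ over the poles of $R$ is at least $Z-\deg R'-O(L)$. The second transfers this bound to the zeros. Points with $|1-\zeta|>L^7r$ have $\varphi(\zeta)=O(L^{-7})$, and contribute $o(1)$ in total. ∎

## Appendix C. Proof of Lemma 3.3

The argument is a finite-rank version of the localization principle for Hankel operators (Pushnitski and Yafaev, 2016).

Using the cutoffs of Section 3.1, choose $0\le\psi_1,\psi_2\le1$ with $\psi_1\psi_2\le n^{-200}$, such that $\psi_1$ is within $n^{-200}$ of $1$ on $[0,r_1]$ and $\psi_2$ is within $n^{-200}$ of $1$ on $[r_2,4]$. Their total degree $k$ is at most $CL$ or $CL^2$, according to the case.

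Consider the block Hankel operator on the Hardy space of the disc with symbol $(S\psi_i\psi_j)_{i,j=1,2}$. It annihilates $(h_1,h_2)$ whenever $\psi_1h_1+\psi_2h_2$ is analytic and vanishes at the poles of $S$, $\psi_1$ and $\psi_2$ in the disc, with multiplicities added. Its rank is therefore at most $m+2k$.

The off-diagonal blocks have norm at most $n^{-180}$. Let $m_i$ be the number of singular values of the $i$th diagonal block exceeding $n^{-180}$. Then $m_1+m_2\le m+2k$.

We use the balanced truncation bound of Glover (1984): a real stable rational function with Hankel singular values $s_1\ge\dots\ge s_l>s_{l+1}\ge\cdots$ is uniformly within $2\sum_{j>l}s_j$ of a real stable rational function of degree at most $l$.

Apply this to the anti-analytic part of $S\psi_i^2$, with $l=m_i$. Add the reflection of the approximant and the mean of $S\psi_i^2$. The result is a rational function of $y$, of degree at most $m_i$, within $n^{-170}$ of $S\psi_i^2$ on $[0,4]$. Adding $n^{-100}$ makes it positive and gives $R_i$. ∎

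## Appendix D. Proof of Lemma 3.4

**Reduction to independent ordinates.** Let $\mathbb Q$ be the law under which the $E_j$ are independent standard exponential variables. We show that their true law has Kullback–Leibler divergence $O(L)$ from $\mathbb Q$. An event of $\mathbb Q$-probability at most $e^{-cL^2}$ then has true probability $O(1/L)$.

Let $\Sigma$ be the covariance matrix of the $2J$ real Fourier coefficients, normalized by the reference. The divergence is at most $\frac12(\operatorname{tr}\Sigma-2J-\log\det\Sigma)$.

Put $V=\log f_o$, and let $K_n$ be the Fejér probability kernel, so that $EI_j=K_n*e^V(x_j)$. The Szegő–Kolmogorov formula gives
$$\log\det(\Gamma(f_o)/2\pi)\ge\frac n{2\pi}\int V=\sum_{j=0}^{n-1}K_n*V(x_j).$$
By Fischer's determinant inequality, removing the frequencies $0$ and $\pi$ costs $O(L)$. With $\psi(u)=e^u-1-u$, the divergence is thus at most
$$\sum_{j=1}^J\int K_n(u)\,\psi\big(V(x_j+u)-\log\tilde f(x_j)\big)\,du+O(L).$$

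For bounded $b$ we have $\psi(a+b)\le C(\psi(a)+b^2)$. We may therefore treat three contributions separately.

- The difference $V(x_j)-\log\tilde f(x_j)$ contributes $O(1)$, by the definition of a reference.
- The fractional factor contributes $O(1/j)$ at $x_j$. To see this, use $K_n(u)\le C/(nu^2)$. For $|u|\le x_j/2$, bound $\psi$ by $Cu^2/x_j^2$. Elsewhere bound it by $C(|x/x_j|^\alpha+|x_j/x|^\alpha)$, where $x=x_j+u$ is taken modulo $2\pi$ and $2\max_D|d|<\alpha<1$.
- Let $b=\min(\beta,1)$. The aliasing formula and the Cauchy–Schwarz inequality give
$$\sum_j\log^2\frac{M_o(x_j+u)}{M_o(x_j)}\le Cn(|u|^{2b}+n^{-2b}).$$
Since $b>\frac12$, the integral against $K_n$ is $O(1)$.

The total is $O(L)$. From now on we work under $\mathbb Q$. Outside an event of probability $e^{-cL^2}$, Bernstein's inequality gives
$$\min_jE_j\ge e^{-L^2},\qquad\Big|\sum_{j\in U}(E_j-1)\Big|\le L^2\sqrt{|U|}\quad\text{for all integer intervals }U.\tag{D.1}$$
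For each fixed positive vector $g$ we have $E_{\mathbb Q}e^{G(g)}=1$. Put $k=\lceil KL^2\rceil$.

**Proof of (3.2).** With $\bar g=(1+g)/2$ we have the identity $G(g)=2G(\bar g)-\mathcal H(g)$. Truncate $\log\bar g_j$ at $L^2$, and round it down to a multiple of $1/n$. By (D.1), this lowers $G(\bar g)$ by at most $1$.

The rounded vector is determined by the signs of $O(n^2L^2)$ linear forms in the $2k+2$ coefficients of $\bar g$. There are therefore at most $n^{Ck}$ such vectors. Markov's inequality and a union bound give (3.2) outside an event of probability $e^{-L^2}$.

**An envelope.** By (3.2), it suffices to prove (3.3) when $\mathcal H(g)\le L^4$. Let $\varrho_j$ be the smaller of $1$ and the distance from $e^{ix_j}$ to the poles $\zeta$ of $g$. We claim that
$$\log^2g_j\le L^C/(1+n\varrho_j).\tag{D.2}$$
Since $|\log g_j|\le\mathcal H(g)+2$, we may assume $n\varrho_j\ge L^{13}$.

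On an interval of frequencies of length $\varrho_j/(2k)$ containing $x_j$, the denominator of $g$ varies by a bounded factor. Take $b^2=L^{12}/(n\varrho_j)$. By (3.4), $|g-1|\le b$ outside a fraction $O(k^{-2})$ of this interval, whether measured in $x$ or in $y$.

The Remez inequality (Borwein and Erdélyi, 1995) states that deleting a fraction $\epsilon\le\frac12$ of an interval lowers the supremum of a polynomial of degree $k$ by a factor at most $e^{Ck\sqrt\epsilon}$. Applied to the numerator of $g-1$, it gives $|g_j-1|\le Cb$. This proves (D.2).

Real poles, and poles with $1-|\zeta|>L^{-40}|1-\zeta|$, lie at distance at least $L^{-41}\sin x_j$ from $e^{ix_j}$. For each remaining conjugate pair, record the index of the nearest Fourier frequency. Let $\mathcal I$ consist of these indices together with $0$ and $J$. Then
$$\log^2g_j\le L^C\sum_{i\in\mathcal I}\frac1{1+|i-j|}.$$
Given $\mathcal I$, the vectors $(\log g_j)$ thus have an envelope of $\ell^2$ norm at most $L^C$. Given $\nu(g)=\nu$, there are at most $n^{\nu/2}(Cn^\gamma)^{k/2}$ possible sets $\mathcal I$.

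**Proof of (3.3).** The functions $j\mapsto\log g_j$ form a VC-subgraph class of index $O(k)$. A class of index $V$ with envelope norm $M$ has an $\epsilon$-net of size at most $(CM/\epsilon)^{CV}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). For each $\mathcal I$, choose such a net within the class, with $\epsilon=L^{-10}$. It has $\exp\{O(k\log L)\}$ elements.

Let $g'$ be the net point for $g$, and let $\mathcal E=\{j:g'_j>2\}$, so that $|\mathcal E|=O(L^4)$. Put $g''=e^{-\epsilon}g'$ on $\mathcal E$ and $g''=g'$ elsewhere. On $\mathcal E$ we have $g''\le g\le e^{2\epsilon}g''$. These indices contribute at most $2\epsilon|\mathcal E|=o(1)$ to $G(g)-G(g'')$.

Put $h_j=\log(g_j/g_j')$ off $\mathcal E$, and $h_j=0$ on $\mathcal E$. Off $\mathcal E$, both $g-1$ and $g'-1$ have $\ell^2$ norm $O(L^2)$, and $\max E_j=O(L^2)$. By the mean value theorem, these indices contribute
$$\sum_jh_j(1-E_j)+O(\epsilon L^4).$$
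Each set $\{\pm h>u\}$ is a union of $O(k)$ integer intervals, with at most $\min(n,\epsilon^2/u^2)$ elements in total. By (D.1), the last sum is at most
$$CL^2\sqrt k\int_0^\epsilon\min(\sqrt n,\epsilon/u)\,du=o(1).$$
Thus $G(g)\le G(g'')+o(1)$.

A union bound over $\nu$, $\mathcal I$ and the nets shows that, outside an event of probability $e^{-cL^2}$,
$$G(g)\le\tfrac12\nu(g)L+\tfrac12\gamma kL+O(L^2\log L).$$
This proves (3.3). ∎
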